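# BEYOND MAGNITUDE: THE SIGN OF ATTENTION-TO-MLP INTERACTION IN DEEP TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep Transformer keeps its attention-to-MLP interaction when attention enters the MLP input with an order-one coefficient $c$. We ask whether a trained network can tell $c$ from $-c$. With depth $L$ and residual multiplier $L^{-\alpha}$, the difference after any fixed number of updates is $O(|c|L^{\alpha-1})$, and this rate is attained. The sign therefore has an order-one effect under CompleteP and disappears under Depth-μP. It disappears slowly, however: a constant sign produces an $L^{-1/2}$ finite-depth bias, even at infinite width. Alternating the sign across blocks preserves the limit and restores the rate $O(L^{-1})$. Linear gates achieve this rate automatically, whereas sigmoid gates need not. We also show that separately trained tied and parallel networks differ by $O(L^{-1})$ under both scalings, again sharply. The upper bounds cover infinite-width gradient descent and finite-width, normalized, multi-head Transformers with learned gates and Adam.

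## 1 Introduction

Depth scaling shrinks each residual branch. In a standard Transformer block, it also shrinks the attention signal received by the MLP. Anonymous (2026) separates the two effects by writing

$$X_{\ell+1}=X_\ell+a\big[\mathcal A_\ell(X_\ell)+\mathcal M_\ell(X_\ell+c\,\mathcal A_\ell(X_\ell))\big].$$

The standard *tied* block has $c=a$, and the *parallel* block has $c=0$. That work shows that an order-one $c$ is stable through one update. Its experiments favor signed gates over positive gates, and it suggests that the ability to subtract attention is useful. Its bounds, however, involve only $|c|$. We therefore ask:

> *Can a trained deep Transformer distinguish adding attention to the MLP input from subtracting it?*

The answer starts from an exact symmetry. Negating $c$ in one block is equivalent, in law, to negating that block's residual multiplier and step size. Under Depth-μP, the sign then behaves like skewness in the central limit theorem: it leaves the limit unchanged and determines the leading correction. The main difficulty is to control this expansion after training has coupled all blocks.

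Our contributions are:

- **The size of the sign effect.** Reversing signs changes trained predictions by $O(|c|L^{\alpha-1})$. The tied–parallel gap is $O(L^{-1})$. Both rates are sharp, and either sign of $c$ can be the better one.
- **The leading depth correction.** Under Depth-μP, the $L^{-1/2}$ correction is linear in the pattern of signs. Alternating signs or using an odd gate cancels it.
- **Regularity over multiple updates.** Every fixed-order derivative of the trained observable in the block coefficients is bounded uniformly in depth.

## 2 Related Work

**Depth limits during training.** Depth-μP is due to Yang et al. (2024) and Bordelon et al. (2024), and CompleteP to Dey et al. (2025). For $L^{-1/2}$ scaling, Yao et al. (2025) prove a quantitative limit for one-layer blocks under nondegeneracy assumptions. Zhang & Hayou (2026) prove a width-uniform $O(L^{-1/2})$ depth error for linear networks and observe $L^{-1}$ numerically. We show that an order-one interaction can make $L^{-1/2}$ the true rate. The quantitative limits of Chizat (2025), Chaintron et al. (2026), and Gibson & Reisinger (2026) concern ODE regimes.

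**Sequential and parallel blocks.** Anonymous (2026) bounds a within-block difference along one network's trajectory, through the first update. Under $L^{-1}$ scaling, Chizat (2025) notes that sequential and parallel sublayers share a limit, and Han et al. (2026) compare them at common parameters. We compare separately trained networks, include Depth-μP, and prove lower bounds. Li et al. (2021) use random signs inside ReLUs for a different purpose, reducing correlations at initialization.

**Proof techniques.** Our block replacement follows Lindeberg (1922). The role of third moments in weak approximation is classical (Kloeden & Platen, 1992). We also use conjugation by a stochastic flow to handle anticipating drifts (Ocone & Pardoux, 1989), a restart argument in the style of Khasminskii (1959), and the Gaussian differentiation formula of Price (1958).

## 3 Setup and Trained Observables

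**Blocks and updates.** Give each block its own coefficients and allow a gate $\mathcal G$:

$$X_{\ell+1}=X_\ell+a_\ell\mathcal F(X_\ell;W_\ell,c_\ell),\qquad 
\mathcal F(X;W,c)=\mathcal A(X)+\mathcal M\big(X+c\,\mathcal G(X)\odot\mathcal A(X)\big).\tag{1}$$

There are no biases. Initial weights are independent centered Gaussians, with the same depth-independent law in every block. The MLP has two layers. Its activation $\phi$ is smooth with bounded derivatives of every positive order, as for GELU, SiLU, and tanh.

Fix the data for steps $0,\dots,K$. The last batch may be held out. With $\mathcal L^k$ the loss at step $k$, the update is

$$W_\ell^{k+1}=W_\ell^k-\eta\lambda_\ell\,\mathcal Q_k(\Gamma_\ell^0,\dots,\Gamma_\ell^k),\qquad 
\Gamma^k_\ell=D_W\mathcal F(X^k_\ell;W^k_\ell,c_\ell)^\top\nabla_{X_{\ell+1}}\mathcal L^k.\tag{2}$$

Thus $a_\ell\Gamma^k_\ell$ is the gradient. We study a scalar observable $\Psi$ in two models.

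**Mean-field model.** This is the model of Anonymous (2026): one head, $1/n$ attention logits, no normalization, $\mathcal G\equiv1$, μP initialization, and single-sample gradient descent, $\mathcal Q_k=\Gamma^k_\ell$. An attention mask is allowed. The embedding has unit variance, and the embedding and readout learning rates are $n\eta$ and $\eta/n$. Losses are smooth with Lipschitz gradients. We send the width $n$ to infinity and set $\Psi=\psi(f^K)$, where $f^K$ is the limiting output and $\psi$ is smooth.

**Finite-width model.** Here $n$ is fixed, and attention is multi-head with an output projection. Both sublayers first apply the rowwise normalization $\mathrm N(x)=x/\sqrt{|x|^2/n+\varepsilon}$, where $\varepsilon>0$. The gate is $\mathcal G(X)=g(\mathrm N(X)W_G^\top)$, with $g$ as regular as $\phi$. This includes constant, sigmoid, SiLU, and linear gates.

The rule $\mathcal Q_k$ is entrywise, odd, bounded, and smooth with polynomially bounded derivatives. Adam in the form $\hat m/\sqrt{\hat v+\varepsilon_0^2}$ qualifies. The embedding and readout weights $W_*$ use the same rule at rate $\eta$.

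Call a smooth function of $(X_L,W_*)$ *tame* if it and each derivative are bounded by polynomials in $W_*$, uniformly in $X_L$. Cross-entropy and squared loss after a final normalization are tame. We assume tame losses and set $\Psi=\mathbb E\,\psi(X_L^K,W_*^K)$ for tame $\psi$. Expected test loss is an example.

**Scalings.** Define

$$\rho_\ell=|a_\ell|+|\lambda_\ell|,\qquad w_\ell=|a_\ell|\rho_\ell .$$

Fix any $B_0\ge2$. The coefficients $\vartheta=(\eta,(a_\ell,\lambda_\ell,c_\ell)_\ell)$ are *admissible* if $|\eta|$, $|\lambda_\ell|$, $|c_\ell|$, and $\sum_\ell w_\ell$ are at most $B_0$. Write $\Psi_L(c,\sigma)$ for the choice

$$a_\ell=L^{-\alpha},\qquad\lambda_\ell=L^{\alpha-1},\qquad c_\ell=\sigma_\ell c,\qquad \sigma\in\{\pm1\}^L,\quad\alpha\in[\tfrac12,1].\tag{3}$$

We omit $\sigma$ when all signs are positive. The hidden learning rate is $\eta L^{2\alpha-1}$ for gradient descent and $\eta L^{\alpha-1}$ for Adam. Depth-μP is $\alpha=\frac12$, and CompleteP is $\alpha=1$.

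Constants may depend on $K$, $B_0$, and the fixed model and data. They never depend on $L$, $\alpha$, or $\sigma$.

Table 1: Differences in trained observables. Each $\Theta$ denotes an upper bound in both models that is attained in Section 6.

| Comparison | Depth-μP | CompleteP |
|---|---|---|
| $c$ versus $-c$, fixed $c\ne0$ | $\Theta(L^{-1/2})$ | $\Theta(1)$ |
| Fixed $c\neq0$ versus parallel | $\Theta(1)$ | $\Theta(1)$ |
| Tied versus parallel | $\Theta(L^{-1})$ | $\Theta(L^{-1})$ |
| Constant sign versus depth limit | $\Theta(L^{-1/2})$ | not studied |
| Alternating signs versus the same limit | $O(L^{-1})$ | not studied |

## 4 Sign Effect at Finite Depth

**Exact identities.** Three properties hold in both models.

**Proposition 1** (Single-block identities)**.** *Fix a block and all other coefficients.*

1. *Deletion: if $a_\ell=0$, removing the block does not change $\Psi$.*
2. *Centering: $\partial_{a_\ell}\Psi=0$ when $a_\ell=\lambda_\ell=0$.*
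3. *Reflection: $\Psi$ is invariant under $(a_\ell,\lambda_\ell,c_\ell)\mapsto(-a_\ell,-\lambda_\ell,-c_\ell)$.*

*Proof.* A block with $a_\ell=0$ is the identity in every forward and backward pass. This proves deletion.

For centering, freeze the block by setting $\lambda_\ell=0$, and give attention and MLP separate residual multipliers $a$ and $b$. At fixed depth, $\Psi$ is smooth in $(a,b)$. This follows from dominated convergence at finite width, and from Eq. (12), applied along the Tensor Program, at infinite width. Negating the MLP output matrix shows that $\Psi$ is even in $b$. At $b=0$, negating the last attention matrix shows that it is even in $a$. Both first derivatives therefore vanish at the origin.

For reflection, let $J$ negate both of these matrices. Then

$$\mathcal F(X;JW,-c)=-\mathcal F(X;W,c).$$

The block with $(JW,-a,-c)$ computes the same map as the block with $(W,a,c)$. Differentiating the identity shows that $\Gamma$ becomes $-J\Gamma$. Since $\mathcal Q_k$ is entrywise and odd, using step size $-\lambda$ preserves the relation $\widetilde W^k=JW^k$ throughout training. Finally, $JW^0$ and $W^0$ have the same law. Equalities in law pass to the deterministic width limit. □

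**Uniform regularity.** To expand around a deleted block, we need derivative bounds that survive training.

**Theorem 1** (Depth-uniform regularity)**.** *In both models and for every $r$, all partial derivatives of $\Psi$ in $\vartheta$ of order at most $r$ are bounded on the admissible set, uniformly in $L$. In the mean-field model, all forward and backward fields through step $K$ also have uniformly bounded second moments.*

The proofs are in Appendices A and B. Combining the theorem with reflection gives the sign effect.

**Theorem 2** (Sign and magnitude)**.** *Under Eq. (3), changing one sign changes $\Psi_L(c,\sigma)$ by at most $C|c|L^{\alpha-2}$. Moreover,*

$$|\Psi_L(c,\sigma)-\Psi_L(c,\sigma')|\le C|c|L^{\alpha-1},\tag{4}$$

$$|\Psi_L(c)+\Psi_L(-c)-2\Psi_L(0)|\le Cc^2.\tag{5}$$

*Consequently, $|\Psi_L(c)-\Psi_L(0)|\le C(c^2+|c|L^{\alpha-1})$, which is $O(L^{-1})$ for the tied choice $c=L^{-\alpha}$. The same bounds hold for each derivative $\partial_\eta^j\Psi$.*

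*Proof.* Vary one block, and put $U(a,\lambda,c)=\Psi(a,\lambda,c)-\Psi(a,\lambda,-c)$. This vanishes at $a=0$ and at $c=0$. By reflection, it is odd in $(a,\lambda)$.

Hence $\partial_a\partial_cU$ is even in $(a,\lambda)$. It vanishes at $a=\lambda=0$ by centering, so Theorem 1 bounds it by $C\rho^2$. Integrating in $a$ and $c$ gives

$$|U|\le C|a||c|\rho^2\le 4C|c|L^{\alpha-2}.$$

Changing signs one at a time proves Eq. (4).

Next, suppose $V(0,\lambda)=0$ and $\partial_aV(0,0)=0$. Integration in $a$ bounds $|V(a,\lambda)|$ by $|a|(|a|+|\lambda|)$ times a bound on its second derivatives. Applied in block $\ell$, this gives $\partial_{c_\ell}^2\Psi=O(w_\ell)$. Applied successively in distinct blocks, it gives $\partial_{c_\ell}\partial_{c_m}\Psi=O(w_\ell w_m)$. Summing yields $|\Psi_L''(c)|\le C$ and hence Eq. (5).

All identities used here can be differentiated in $\eta$. □

**Remark 1.** Under Depth-μP, a sigmoid gate and its negative thus become indistinguishable in law, although one only adds attention and the other only subtracts it. The tied–parallel gap is also smaller than the $O(L^{-1/2})$ bound on the accumulated interaction in Anonymous (2026) would suggest.

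## 5 Sign Effect in the Depth-μP Limit

We now identify the leading correction for every pattern of signs.

**Theorem 3** (First-order depth expansion)**.** *Let $\alpha=\frac12$. In both models, there are a number $\Psi_\infty(c)$ and a Lipschitz function $\kappa_c$ on $[0,1]$ such that, uniformly in $\sigma$,*

$$\Psi_L(c,\sigma)=\Psi_\infty(c)+L^{-3/2}\sum_{\ell=0}^{L-1}\sigma_\ell\,\kappa_c(\ell/L)+O(L^{-1}).\tag{6}$$

*They satisfy $\Psi_\infty(-c)=\Psi_\infty(c)$ and $\kappa_{-c}=-\kappa_c$. The expansion may be differentiated any fixed number of times in $\eta$.*

*Proof.* For a finite real sequence $e$, let $\Psi(e)$ denote the observable with $a_\ell=\lambda_\ell=e_\ell$ and $c_\ell=c$. By reflection, $\Psi_L(c,\sigma)=\Psi(\sigma/\sqrt L)$. Write $s_j(e)=\sum_i e_i^j$.

Call a function $\Phi$ of finite sequences *consistent* if:

- zero entries can be deleted;
- $\partial_i\Phi=0$ whenever $e_i=0$;
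- derivatives of each order are bounded independently of length when $s_2$ is bounded.

Proposition 1 and Theorem 1 show that $\Psi$ is consistent. If $\Phi$ is consistent, then

$$D_j(e\,|\,e')=\tfrac1{j!}\,\partial_t^j\Phi(e,t,e')\big|_{t=0}$$

is consistent in each of $e$ and $e'$, with uniform constants.

*Insertion.* Inserting an entry $t$ changes a consistent function by $D_2t^2+D_3t^3+O(t^4)$. In particular, inserting a segment $z$ changes each $D_j$ by $O(s_2(z))$. Inserting the entries of $z$ successively therefore gives

$$\Phi(e,z,e')=\Phi(e,e')+D_2(e|e')s_2(z)+D_3(e|e')s_3(z)+O(s_2(z)^2).\tag{7}$$

*Refinement.* By Eq. (7), replacing an entry $t$ by a segment with $s_2=t^2$ costs $O(|t|^3)$. Associate to $e$ the partition of $[0,s_2(e)]$ into consecutive intervals of lengths $e_i^2$. Any two such partitions of the same interval have a common refinement. Hence

$$s_2(e)=s_2(\tilde e),\quad \|e\|_\infty,\|\tilde e\|_\infty\le\delta
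\quad\Longrightarrow\quad|\Phi(e)-\Phi(\tilde e)|\le C\delta.\tag{8}$$

Thus $\Psi(e)$ has a limit $\Psi_\infty(c)$ as $\|e\|_\infty\to0$ with $s_2(e)=1$. Applying Eq. (8) to both arguments of the coefficient $D_3$ of $\Psi$ defines $\kappa_c$, with

$$D_3(e|e')=\kappa_c(t)+O(\delta)\qquad\text{when }s_2(e)=t,\ s_2(e')=1-t$$

and all entries are at most $\delta$ in magnitude. The insertion bound makes $\kappa_c$ Lipschitz. Reflecting every block gives the two parity statements.

*Expansion.* Successively replace each entry $\sigma_\ell/\sqrt L$ by $N$ entries $(LN)^{-1/2}$. At replacement $\ell$, the surrounding sequences have $s_2$ equal to $\ell/L$ and $1-(\ell+1)/L$. Their coefficient is therefore $D_3=\kappa_c(\ell/L)+O(L^{-1/2})$. By Eq. (7), the old value minus the new value is

$$L^{-3/2}(\sigma_\ell-N^{-1/2})\,\kappa_c(\ell/L)+O(L^{-2}).$$

Sum over $\ell$ and send $N\to\infty$. The same argument applies to $\partial_\eta^j\Psi$, uniformly in $\eta$, which justifies differentiation. □

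**Corollary 1** (Cancelling the bias)**.** *With a constant sign, the depth error is $L^{-1/2}\int_0^1\kappa_c+O(L^{-1})$. The error is $O(L^{-1})$ if the signs alternate, or if the gate activation $g$ is odd.*

*Proof.* The first claim is a Riemann sum. For alternating signs, pairing adjacent terms bounds the sum in Eq. (6) by a constant. For odd $g$, negating $W_G$ shows that $\Psi$ is even in each $c_\ell$, so $\kappa_c=0$. □

**Corollary 2** (Learning-rate transfer)**.** *Suppose $\Psi_\infty$ has a nondegenerate local minimum at $\eta_*$. For large $L$, the nearby minimizer of $\Psi_L$ satisfies*

$$\eta_L=\eta_*-\frac{L^{-3/2}\sum_\ell\sigma_\ell\,\partial_\eta\kappa_c(\ell/L)}{\partial^2_\eta\Psi_\infty}\bigg|_{\eta_*}+O(L^{-1}).$$

*With alternating signs or an odd gate, $\eta_L-\eta_*=O(L^{-1})$.*

*Proof.* Convergence in $C^2$ gives a unique nearby minimizer, at distance $O(L^{-1/2})$. Expand $\partial_\eta\Psi_L(\eta_L)=0$ around $\eta_*$ using Eq. (6). □

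## 6 Sharpness and the Preferred Sign

**Infinite width.** Consider one token, a scalar output, and loss $\frac12(f-1)^2$. Let $f_L(c)$ be the mean-field output on that token after one update.

Write $\langle H\rangle_\nu=\mathbb EH(\sqrt\nu Z)$ for standard Gaussian $Z$. Initial preactivation variances lie in an interval $[1,\nu_*]$ determined by $B_0$ and upper bounds on $|\phi(0)|$ and $\|\phi'\|_\infty$. Say that $\phi$ has *type* $\varsigma\in\{\pm1\}$ if, throughout this interval,

$$\langle(\phi^2)''\rangle_\nu\ge0,\qquad\varsigma\langle\phi\phi''\rangle_\nu>0,\qquad\varsigma\langle\phi'\phi'''\rangle_\nu\ge0.$$

Appendix C verifies that tanh has type $-1$, and that $\log(1+e^{u-b})$ has type $+1$ for large $b$.

**Theorem 4** (Matching lower bounds)**.** *If $\phi$ has type $\varsigma$, there are $m,\eta_0>0$ such that*

$$\varsigma\,[f_L(c)-f_L(-c)]\ge m\,\eta^3c\,L^{\alpha-1}$$

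*for all $L\ge1$, $\alpha\in[\frac12,1]$, $0<c\le B_0$, and $0<\eta\le\eta_0$. If $\varsigma=+1$, then also*

$$f_L(c)-f_L(0)\ge m\,(\eta c^2+\eta^3c\,L^{\alpha-1}).$$

For small $\eta$, the output is below its target, so a larger output means a smaller loss. Subtracting attention is therefore strictly better in the tanh example, and adding it is strictly better in the softplus example. At $\alpha=\frac12$, the theorem also forces $\int_0^1\kappa_c\ne0$. The slow rate in Corollary 1 is thus a deterministic effect of training that persists at infinite width.

**Finite width.** Every positive gate, including the sigmoid, can show the same slow rate. Here we take $a_\ell=\lambda_\ell=\tau L^{-1/2}$ with fixed $\tau>0$. The proof of Theorem 3 applies with total mass $s_2=\tau^2$.

**Proposition 2** (Positive gates)**.** *Consider the finite-width model with one token and $K=0$. Suppose $c>0$, $g>0$, and $\langle\phi^2\rangle_\nu$ is strictly increasing in $\nu$. There are a tame observable and $m>0$ such that, for all sufficiently small $\tau$ and all $L$,*

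$$\Psi_L(c)-\Psi_L(-c)\ge m\tau^3L^{-1/2}.$$

Both results are proved in Appendix C.

## 7 Conclusion

The sign of the interaction has a different role under each scaling. Under CompleteP, it changes what an arbitrarily deep network learns. Under Depth-μP, it sets the leading finite-depth bias, which alternating signs remove at no computational cost. Any advantage of signed gates that persists in the Depth-μP limit must come from something other than a block's overall sign, such as their range or input dependence.

**Limitations.** The training horizon is fixed, and finite-width constants depend on width. We require smooth activations and a smooth Adam stabilizer, and omit weight decay. The lower bounds use one-token examples. They establish sharpness but do not identify the better sign for language modeling.

**Future directions.** Width-uniform versions of Eq. (6) would cover joint scaling limits. Corollary 2 also gives a prediction to test: alternating signs should reduce the drift of tuned learning rates at large depth.

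## A Mean-Field Regularity

### A.1 The limiting system

We use the Master Theorem (Yang & Hu, 2021, Theorem G.4), as specialized in Anonymous (2026, Propositions 2, 6, and 7). At fixed depth, the outputs converge almost surely to those of the system below. That derivation is unchanged when coefficients vary by block and samples vary by step.

Suppress the block index. For $\theta\in\{Q,K,V,U,M\}$, let $z_\theta$ and $y_\theta$ be the input and output of the corresponding matrix, viewed as random vectors over tokens. Then

$$\begin{aligned}
y_\theta^k&=\xi_\theta^k+\sum_{s<k}F_\theta^{ks}\delta y_\theta^s,&
F_\theta^{ks}&=\mathbb E[D_{\zeta_\theta^s}z_\theta^k]-\eta\lambda\,\mathbb E[z_\theta^kz_\theta^{s\top}],\\
\delta z_\theta^k&=\zeta_\theta^k+\sum_{s\le k}B_\theta^{ks}z_\theta^s,&
B_\theta^{ks}&=\mathbb E[D_{\xi_\theta^s}\delta y_\theta^k]-\mathbf 1_{s<k}\,\eta\lambda\,\mathbb E[\delta y_\theta^k\delta y_\theta^{s\top}].
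\end{aligned}\tag{9}$$

The centered Gaussian families $\xi_\theta$ and $\zeta_\theta$ have the same second moments across steps as $z_\theta$ and $\delta y_\theta$, respectively. Distinct families are independent. Derivatives $D$ hold all deterministic coefficients fixed.

Write $v=y_V$ and $u=y_U$. At each step, $z_Q=z_K=z_V=x_\ell$ and

$$\begin{gathered}
P=\operatorname{softmax}\mathbb E[y_Qy_K^\top],\quad z_U=x_\ell+cPv,\quad z_M=\phi(u),\quad x_{\ell+1}=x_\ell+a(Pv+y_M),\\
\delta y_M=\delta x_{\ell+1},\quad\delta y_U=\phi'(u)\odot\delta z_M,\quad\delta o=\delta x_{\ell+1}+c\,\delta z_U,\quad\delta y_V=P^\top\delta o,\\
\delta y_Q=\delta S\,y_K,\quad\delta y_K=\delta S^\top y_Q,\quad
\delta x_\ell=\delta x_{\ell+1}+a(\delta z_U+\delta z_V+\delta z_Q+\delta z_K).
\end{gathered}$$

Here $\delta S$ is the softmax adjoint applied to $\mathbb E[\delta o\,v^\top]$. It is linear in that matrix and polynomial in $P$.

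With one-hot inputs $S^k$, loss gradients $\delta f^k$, and a standard Gaussian $\mathbf g_*=(\mathbf g_E,\mathbf g_O)$, the boundary relations are

$$\begin{gathered}
x_0^k=S^k\Big(\mathbf g_E-\eta\sum_{s<k}S^{s\top}\delta x_0^s\Big),\qquad
\omega^k=\mathbf g_O-\eta\sum_{s<k}\delta f^{s\top}x_L^s,\\
f^k=\mathbb E[x_L^k\omega^{k\top}],\qquad\delta x_L^k=\delta f^k\omega^k.
\end{gathered}$$

### A.2 Linear structure of the streams

Let $\mathbf g_\ell$ collect the Gaussians of block $\ell$, with covariance $\Sigma_\ell$. Call $x_\ell^k$ and $\delta x_{\ell+1}^k$ the block's *inputs*. The fields $u,z_M,\delta z_M,\delta y_U$ are functions only of $\mathbf g_\ell$ and the block's deterministic coefficients. Every other field is linear in $\mathbf g_\ell$ and the inputs.

A *pass* is one forward or backward sweep. In any pass, the stream changes across block $\ell$ by

$$a_\ell\Big(\Pi_\ell\mathbf g_\ell+\sum_zA_{\ell,z}z\Big),$$

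where $z$ ranges over inputs from earlier passes. Both $\Pi$ and $A$ are polynomial in $c,F,B,P,\delta S$. Every monomial of $A$ contains an entry of $F$ or $B$.

Each stream field consequently has the form $z=z^{(*)}\mathbf g_*+\sum_ja_jz^{(j)}\mathbf g_j$. Call the deterministic matrices $z^{(j)}$ its *loadings*. Let $\mathsf x_\ell$ be the current stream entering block $\ell$, and write $i\prec\ell$ if block $i$ is processed earlier in this pass. The loadings are defined, even when $a_j=0$, by

$$\mathsf x_\ell^{(j)}=\mathsf x_{\rm in}^{(j)}+\mathbf 1_{j\prec\ell}\Pi_j+\sum_{i\prec\ell}a_i\sum_zA_{i,z}z^{(j)}.\tag{10}$$

The middle term is absent for $j=*$. Independence gives

$$\mathbb E[z\tilde z^\top]=z^{(*)}\tilde z^{(*)\top}+\sum_ja_j^2\,z^{(j)}\Sigma_j\tilde z^{(j)\top}.\tag{11}$$

### A.3 Moment and response bounds

**Lemma 1.** *On the admissible set, all second moments and loadings are uniformly bounded. In block $\ell$, the matrices $F,B,\delta S$ are $O(\rho_\ell)$.*

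*Proof.* Induct on passes. Fields from earlier passes, and their derivatives in the local Gaussians, have bounded moments of all orders. The boundary relations bound the stream entering the current pass and its loadings. Put

$$e_\ell^2=1+\|\mathsf x_\ell\|_{L^2}^2+\max_{j\succeq\ell}|\mathsf x_\ell^{(j)}|^2.$$

Then $D_{\mathbf g_\ell}\mathsf x_\ell=a_\ell\mathsf x_\ell^{(\ell)}=O(\rho_\ell e_\ell)$. We drop the index $\ell$.

*Forward pass.* Eq. (9) gives $F_Q,F_K,F_V=O(\rho e)$. Since $P$ is stochastic, $v$ and $z_U$ have $L^2$ norm $O(e)$, and their $\zeta$-derivatives are $O(\rho e)$. Thus $F_U=O(\rho e)$. It follows that $\|u\|_{L^2}=O(e)$ and $\|D_\zeta u\|_{L^1}=O(\rho e)$. Since $\phi$ is Lipschitz, $F_M=O(\rho e)$.

*Backward pass.* First, $B_M=O(\rho e)$, so $\delta z_M$ and $\delta y_U$ have $L^2$ norm $O(e)$. Apart from terms containing $\lambda$ or $B_M$, the matrix $B_U^{ks}$ equals

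$$\mathbb E\big[\operatorname{diag}(\zeta_M^k)\,D_{\xi_U^s}\phi'(u^k)\big].$$

Gaussian integration by parts produces covariances of $\zeta_M^k$ with earlier $\zeta_M^t$, which are $O(e)$. It also produces a $\zeta$-derivative of $u^k$ or $D_\xi u^k$, which contains a factor $F_U=O(\rho)$. Hence $B_U=O(\rho e)$.

This gives $D_{\xi_V}\delta o=O(\rho e)$ and $B_V=O(\rho e)$. Substitute $v=\xi_V+\sum F_V\delta y_V$ into $\mathbb E[\delta o\,v^\top]$ and integrate the first term by parts. The result is $O(\rho e)$, and therefore so are $\delta S$, $B_Q$, and $B_K$.

*Accumulation.* In either pass, all current fields have $L^2$ norm $O(e)$. The stream increment is $aG+R$, where $G$ combines the block's new Gaussians and $\|G\|_{L^2}=O(e)$. The remainder $R$ has $L^2$ norm $O(we)$, and its loadings on later blocks are $O(we)$.

The incoming stream contains only earlier-pass coordinates of $\mathbf g_\ell$, with coefficients $O(|a|e)$. Thus $|\mathbb E\langle\mathsf x_\ell,aG\rangle|\le Ca^2e^2$, and

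$$e_{\rm next}^2\le(1+Cw_\ell)e_\ell^2.$$

Since $\sum w_\ell\le B_0$, all $e_\ell$ are bounded. Eq. (10) bounds the remaining loadings. □

### A.4 Proof of Theorem 1 for the mean-field model

Let $\Sigma(\vartheta)$ be smooth and positive semidefinite. For smooth $H$ whose derivatives grow at most polynomially in $\mathbf g$, locally uniformly in $\vartheta$, Price's formula states

$$\partial\,\mathbb E_{\mathbf g\sim\mathcal N(0,\Sigma)}H(\mathbf g,\vartheta)=\mathbb E[\partial H]+\tfrac12\,\partial\Sigma:\mathbb E[\nabla_{\mathbf g}^2H].\tag{12}$$

The singular case follows by adding $\delta I$ and letting $\delta\downarrow0$. All scalars in the system are therefore smooth at fixed depth.

Let $d_\ell$ consist of $(\eta,a_\ell,\lambda_\ell,c_\ell)$, the second moments of the block's inputs so far, and their loadings $z^{(\ell)}$. Call a quantity *regular* if it is obtained from $d_\ell$ by a depth-independent finite sequence of smooth operations and Gaussian expectations as in Eq. (12).

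All block coefficients, including $\Sigma_\ell$, are regular. Indeed, $\mathbb E[z\mathbf g_\ell^\top]=a_\ell z^{(\ell)}\Sigma_\ell$, and every nonlinear expectation involves only $\mathbf g_\ell$.

The proof of Lemma 1 expresses each $F,B,\delta S$ as a sum of regular terms, each multiplied by $a$, by $\lambda$, or by an earlier entry of $F,B,\delta S$. By induction,

$$a_iA_{i,z}=a_i^2R_1+a_i\lambda_iR_2\qquad\text{with }R_1,R_2\text{ regular}.\tag{13}$$

We bound derivatives of $d_\ell$ and of all loadings by induction on the pass, and then on the order. Order zero is Lemma 1. For a derivative $\partial^\beta$, let $I$ be the set of blocks whose coefficients it differentiates. Put

$$w_i'=w_i+\mathbf 1_{i\in I},\qquad t_\ell=1+|\partial^\beta d_\ell|.$$

By Eq. (12), the chain rule, and the induction hypothesis, every regular $R$ satisfies $|\partial^\beta R|\le Ct_\ell$. Eqs. (10) and (13) give

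$$|\partial^\beta\mathsf x_\ell^{(j)}|\le C\Big(1+\mathbf 1_{j\prec\ell}\,t_j+\sum_{i\prec\ell}w_i't_i\Big).$$

Now differentiate Eq. (11). For $j\succeq\ell$, it uses only earlier-pass entries of $\Sigma_j$. We obtain

$$t_\ell\le C\Big(1+\sum_{i\prec\ell}w_i't_i\Big).$$

Because $\sum w_i'\le B_0+|\beta|$, Grönwall's inequality closes the induction. The same formulas bound the derivatives of the exiting stream's loadings and of $f^k$. The boundary relations then start the next pass. □

## B Finite-Width Regularity

Bounded updates give $W_\ell^k=W_\ell^0+\lambda_\ell u_\ell^k$ with $|u_\ell^k|\le R$ for a constant $R$. The displacement $u_\ell^k$ depends on every initial weight. We handle this dependence by bounding all possible displacements simultaneously.

### B.1 Uniform bounds on perturbed flows

Fix $r\ge1$ and set

$$\Phi_\ell^u(X)=X+a_\ell\mathcal F(X;W_\ell^0+\lambda_\ell u_\ell,c_\ell),\qquad
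[\Phi]=\max\Big\{1,\max_{1\le j\le r}\|D^j\Phi\|_\infty^{1/j}\Big\}.$$

For an interval $I$ of blocks, let $\Lambda_I$ be the supremum of $[\Phi^u_{j-1}\circ\dots\circ\Phi^u_i]$ over $[i,j)\subseteq I$ and all $|u_\ell|\le R$.

Normalization ensures that some $Z_\ell=C(1+|W_\ell^0|)^C$ bounds all relevant derivatives of $\mathcal F$, uniformly in $X$ and $u$. By the chain rule, for adjacent intervals,

$$\Lambda_{\{\ell\}}\le1+|a_\ell|Z_\ell,\qquad\Lambda_{I\cup J}\le C\Lambda_I\Lambda_J.\tag{14}$$

**Lemma 2.** *Every moment of $\Lambda_{[0,L)}$ is bounded uniformly over admissible coefficients and depths.*

*Proof.* Fix a moment order $p\ge2$ and a small $\delta\le1$. The blocks split into $O(B_0/\delta)$ intervals, each a singleton or of total weight $\sum w_\ell\le\delta$. By Eq. (14) and independence, it suffices to treat an interval $I$ of weight at most $\delta$. Let $i$ be its first block.

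*Step 1: the initial flow.* Write $\Theta_m=\Phi^0_{m-1}\circ\dots\circ\Phi^0_i=\mathrm{id}+Y_m$. We claim

$$\mathbb E\max_m\|Y_m\|^2_{C^{r+1}}\le C\delta.\tag{15}$$

To control the supremum over $X$, map each row $x$ to

$$\pi(x)=\frac{(x,\sqrt{n\varepsilon})}{\sqrt{|x|^2+n\varepsilon}}.$$

This map has bounded derivatives. For $z=(z',z'')\in\mathbb R^n\times\mathbb R$ with $\frac12<|z|<2$, put $\bar y=y/\sqrt{n\varepsilon}$ and

$$\widetilde{\mathrm N}(z,y)=\sqrt n\,\frac{z'+z''\bar y}{|(z'+z''\bar y,z'')|}.$$

Then $\mathrm N(x+y)=\widetilde{\mathrm N}(\pi(x),y)$. The denominator is at least $\max\{|z''|,|z|/(1+|\bar y|)\}$. Thus $\widetilde{\mathrm N}$ and $D_y\widetilde{\mathrm N}$ are bounded, and all derivatives grow at most polynomially in $y$.

The branch reads $X$ only through normalization, so $\mathcal F(X+Y;W,c)=\widetilde{\mathcal F}(\pi(X),Y;W,c)$. Both $\widetilde{\mathcal F}$ and $D_Y\widetilde{\mathcal F}$ are polynomially bounded in $W$ alone. All derivatives are polynomially bounded in $(W,Y)$. Centered output matrices give $\mathbb E\widetilde{\mathcal F}(z,Y;W^0,c)=0$.

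Consequently, $Y_m=\widetilde Y_m\circ\pi$, where

$$\widetilde Y_i=0,\qquad\widetilde Y_{m+1}=\widetilde Y_m+a_m\widetilde{\mathcal F}(z,\widetilde Y_m;W_m^0,c_m).$$

Every $z$-derivative of $\widetilde Y_m$ is a martingale. For $q\ge2$, Burkholder's inequality and induction on $|\beta|$ give

$$\|\partial_z^\beta\widetilde Y_m\|_{L^q}^2\le C\sum_{i\le\ell<m}a_\ell^2\big(1+\|\partial_z^\beta\widetilde Y_\ell\|_{L^q}^2\big).$$

Grönwall's inequality bounds this by $C\delta$. Apply Doob's inequality, integrate over the bounded product of shells, and use Sobolev embedding with $q$ larger than its dimension. This proves Eq. (15).

*Step 2: perturbations before a stopping index.* Let $m_*$ be the first $m\in I$ for which

$$\|Y_{m+1}\|_{C^{r+1}}>\tfrac12\qquad\text{or}\qquad\sum_{i\le\ell\le m}w_\ell Z_\ell>1.$$

By Markov's inequality, such an index exists with probability at most $C\delta$.

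Up to this index, the $\Theta_m$ are diffeomorphisms. They and their inverses have bounded derivatives of orders $1,\dots,r+1$. Also $\|\Phi_m^u-\Phi_m^0\|_{C^r}\le Cw_mZ_m$. For $m<m_*$, the mean value formula therefore gives

$$\Theta_{m+1}^{-1}\circ\Phi_m^u\circ\Theta_m=\mathrm{id}+E_m,\qquad\|E_m\|_{C^r}\le Cw_mZ_m.$$

These norms have bounded sum. Grönwall's inequality, applied successively to each derivative order, bounds the derivatives of all consecutive compositions of these maps. Conjugating back gives $\Lambda_{[i,m_*)}\le C$. If there is no stopping index, it gives $\Lambda_I\le C$.

*Step 3: restarting.* Let $M=\max_{J\subseteq I}\mathbb E\Lambda_J^p$, which is finite by Eq. (14). The blocks after $m$ are independent of $Z_m$ and of the event $\{m_*=m\}$. Apply Step 2 to a maximizing interval, and split that interval at its stopping index. This yields

$$M\le C+CM\sum_m\mathbb E\big[\mathbf 1_{m_*=m}(1+|a_m|Z_m)^p\big]\le C+C'\delta M,$$

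where we used $\sum|a_m|^p\le\delta$. Choose $\delta$ with $C'\delta\le\frac12$. □

### B.2 Proof of Theorem 1 for the finite-width model

Fix $\partial^\beta$, and define $I$ and $w_\ell'$ as in Appendix A.4. Use Lemma 2 with $r=|\beta|+1$. We show by induction on $k$ that the derivatives of $u_\ell^k$ and $W_*^k$ up to $\partial^\beta$ have uniformly bounded moments of all orders. This is immediate for $k=0$.

First treat $(\vartheta,W_*,u)$ as independent variables. Let $H$ be a hidden state, a gradient $\nabla_{X_m}\mathcal L$ or $\nabla_{W_*}\mathcal L$, or the observable $\psi$. Take a partial derivative involving $u_{\ell_1},\dots,u_{\ell_j}$, together with $W_*$ and coefficients in $I$.

Cut the network at these blocks and at $m$. This leaves a bounded number of single blocks and intervening flows. By Lemma 2, tameness, and Hölder's inequality, the derivative has $L^p$ norm at most

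$$C_p\prod_{\ell\in\{\ell_1,\dots,\ell_j\}}w_\ell',$$

even when evaluated at the trained parameters. The product is over distinct blocks. Each factor arises because, outside $I$, differentiating $\Phi_\ell^u$ in $u_\ell$ produces $a_\ell\lambda_\ell$.

The sum of these products over all tuples is at most $C(1+\sum_\ell w_\ell')^j$. The chain rule and the induction hypothesis therefore bound every moment of the total derivatives of $H$. Eq. (2) transfers these bounds to $\Gamma_\ell^k$ and $u_\ell^{k+1}$, and the same update rule transfers them to $W_*^{k+1}$.

Finally, take $H=\psi$ at step $K$. Differentiation under the expectation is valid because, at fixed depth, all derivatives are polynomially bounded in the initial weights, locally uniformly in $\vartheta$. □

## C Lower Bounds

### C.1 The one-update recursion

With one token, $P=1$ and $\delta S=0$. Put $\gamma=1+c^2$. In block $\ell$, define

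$$q=\mathbb E(x_\ell^0)^2,\qquad d=\mathbb E(\delta x_{\ell+1}^0)^2,\qquad\langle\cdot\rangle=\langle\cdot\rangle_{\gamma q},\qquad\mu=\langle\phi'^2\rangle.$$

A superscript $+$ denotes the next block. We have $q^+=q+a^2(q+\langle\phi^2\rangle)$, starting from $1$.

The initial backward responses vanish (Anonymous, 2026, Lemma 7). Thus $\delta x^0_L=-\mathbf g_O$ and $\delta x_\ell^0=\delta x_{\ell+1}^0+a(\zeta_U^0+\zeta_V^0)$, with $\operatorname{Var}\zeta_U^0=\mu d$. Both $q$ and $d$ are even in $c$ and at least $1$.

Let $p=\mathbb E[x_\ell^1x_\ell^0]$, $s=\mathbb E(x_\ell^1)^2$, and $K_j=\mathbb E[\phi^{(j)}(u^1)\phi^{(j)}(u^0)]$. Inductively, $x_\ell^1$ equals $-r\,\delta x_\ell^0$ plus terms involving only the embedding and Gaussians of earlier blocks. Eq. (9) becomes

$$v^1=\xi_V^1-b_V(\delta x^0_{\ell+1}+c\zeta_U^0),\qquad u^1=\xi_U^1-b_U\phi'(u^0)\zeta_M^0,\qquad y_M^1=\xi_M^1-b_M\delta x^0_{\ell+1},$$

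where

$$\begin{gathered}
b_V=ar+\eta\lambda p,\qquad b_U=\gamma b_V+c^2\eta\lambda p,\qquad b_M=b_UK_1+\eta\lambda K_0,\\
r^+=r+a(b_V+b_M),\qquad p^+=p+a^2(p+K_0).
\end{gathered}\tag{16}$$

Initially $r=\eta$, $p=1$, and $s=1+\eta^2\mathbb E(\delta x_0^0)^2$. The output is $f_L=r_L+\eta p_L$.

The sign enters through the cross moment

$$\mathbb E[x_\ell^1v^1]=rb_Vd\,(1+ac\mu).$$

Let $h=\mathbb E(x^1_\ell+cv^1)^2$. Expanding squares gives

$$\begin{aligned}
h&=\gamma s+2c\,rb_Vd+Q_1,\\
s^+&=s+a^2\big(s+\mathbb E\phi(u^1)^2\big)+2a^2c\mu\,rb_Vd+Q_2.
\end{aligned}\tag{17}$$

Here $Q_1,Q_2$ are quadratic forms in $(r,b_V,b_M)$ whose coefficients are even in $c$. The Gaussian pair $(u^0,\xi_U^1)$ has variances $\gamma q$ and $h$ and covariance $\gamma p$. It is independent of $\zeta_M^0$.

### C.2 Proof of Theorem 4

By induction, $r$, the $b$'s, and $f_L$ are odd in $\eta$, while $p,s,h,K_j$ are even. At $\eta=0$, we have $p=s=q$ and $u^1=u^0$.

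Use dots for coefficients of $\eta$. By Eq. (16), these are even in $c$, with

$$\dot r\ge1,\qquad\dot b_V\ge\lambda,\qquad\dot b_U\ge0.$$

Let $\Delta$ denote the difference between $c$ and $-c$ in the next coefficient: that of $\eta^2$ for even quantities and $\eta^3$ for odd ones. Eqs. (12), (16), and (17) give

$$\begin{aligned}
\Delta h&=\gamma\Delta s+4c\,\dot r\dot b_Vd,\\
\Delta s^+&=(1+a^2)\Delta s+\tfrac12a^2\langle(\phi^2)''\rangle\Delta h+4a^2c\mu\,\dot r\dot b_Vd,\\
\Delta K_j&=\tfrac12\langle\phi^{(j)}\phi^{(j+2)}\rangle\Delta h+\gamma\langle(\phi^{(j+1)})^2\rangle\Delta p,\\
\Delta p^+&=(1+a^2)\Delta p+a^2\Delta K_0,\\
\Delta b_V&=a\Delta r+\lambda\Delta p,\qquad\Delta b_U=\gamma\Delta b_V+c^2\lambda\Delta p,\\
\Delta b_M&=\mu\Delta b_U+\dot b_U\Delta K_1+\lambda\Delta K_0,\\
\Delta r^+&=\Delta r+a(\Delta b_V+\Delta b_M).
\end{aligned}$$

The differences $\Delta r,\Delta p,\Delta s$ start at zero. The first two lines imply $\Delta s\ge0$ and $\Delta h\ge4c\lambda$. By the type assumption and induction, every remaining difference is nonnegative after multiplication by $\varsigma$.

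Let $m_0=\min_{\nu\in[1,\nu_*]}\varsigma\langle\phi\phi''\rangle_\nu>0$. Then $\varsigma\Delta K_0\ge2m_0c\lambda$. Since $La\lambda=1$,

$$\varsigma\Delta f_L\ge\varsigma\Delta r_L\ge2m_0c\lambda.$$

Eq. (4), applied to $\partial_\eta^4f_L$, bounds the Taylor remainder by $Cc\lambda\eta^4$. This proves the first claim for sufficiently small $\eta_0$.

For $\varsigma=+1$, Eq. (12) shows that $\langle\phi^2\rangle_\nu$ and $\langle\phi'^2\rangle_\nu$ are nondecreasing on $[1,\nu_*]$. Hence $q$, $\mu$, and $\langle\phi^2\rangle$ are at least their values at $c=0$. The recursion

$$\dot r^+=\dot r+a(1+\gamma\mu)(a\dot r+\lambda q)+a\lambda\big(c^2q\mu+\langle\phi^2\rangle\big)$$

then gives $\dot f_L(c)-\dot f_L(0)\ge c^2\langle\phi'^2\rangle_1$. Eq. (5), applied to $\partial_\eta^2f_L$, yields

$$\tfrac12[f_L(c)+f_L(-c)]-f_L(0)\ge\eta c^2\langle\phi'^2\rangle_1-C\eta^2c^2.$$

Add half of the first bound, and decrease $m$ and $\eta_0$ if necessary. □

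### C.3 Verification for the two activations

For tanh, $\phi\phi''<0$ away from zero. Gaussian integration by parts gives

$$\langle(\phi^2)''\rangle_\nu=\tfrac2\nu\langle u\phi\phi'\rangle_\nu\ge0,\qquad
\langle\phi'\phi'''\rangle_\nu=\tfrac1\nu\langle u\phi'\phi''\rangle_\nu-\langle\phi''^2\rangle_\nu<0.$$

For $\phi(u)=\log(1+e^{u-b})$ with $b\ge0$, the functions $\phi,\phi',\phi''$ are positive, and $\nu_*$ can be chosen independently of $b$. As $b\to\infty$, the function $e^{2b}\phi'\phi'''$ converges to $e^{2u}$ and is bounded in magnitude by it. Dominated convergence gives $\langle\phi'\phi'''\rangle_\nu>0$ throughout $[1,\nu_*]$ for large $b$.

### C.4 Proof of Proposition 2

Put $Y=X_L-X_0$. Take $\psi=\chi(Y)\langle Y,X_0\rangle|Y|^2$, where $\chi$ is smooth, compactly supported, and equal to $1$ near zero. This is tame because $X_0$ is linear in the embedding weights.

Consider a single block. Write $A=\mathcal A(X_0)$, $G=\mathcal G(X_0)$, and $H=X_0+cG\odot A$. Conditional on $(X_0,A,G)$, the MLP output is symmetric with covariance $v(|H|^2)I_n$. The function $v$ is strictly increasing, because $|\mathrm N(H)|$ increases strictly with $|H|$. Since $A$ is symmetric given $X_0$,

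$$D_3(\varnothing|\varnothing)=\mathbb E\big[\langle\mathcal F,X_0\rangle|\mathcal F|^2\big]=(n+2)\sum_i\mathbb E\big[A_iX_{0,i}\,v(|H|^2)\big].$$

Negating $A_i$ preserves the joint law, so the $i$th expectation equals

$$\tfrac12\,\mathbb E\Big[A_iX_{0,i}\Big(v(|H|^2)-v\big(|H|^2-4cG_iA_iX_{0,i}\big)\Big)\Big]>0.$$

By the insertion bound, $D_3(e|e')=D_3(\varnothing|\varnothing)+O(\tau^2)$ whenever $s_2(e)+s_2(e')\le\tau^2$. Flipping one entry $t=\tau/\sqrt L$ therefore lowers $\Psi$ by

$$2t^3\big(D_3(\varnothing|\varnothing)+O(\tau)\big).$$

Summing over the $L$ blocks proves the claim for small $\tau$. □
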